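\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\begin{frontmatter}

\title{Loss of linear convergence of the rank-$\mu$ CMA-ES at nondegenerate minima\\ above a learning rate of order $d^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study CMA-ES in dimension $d$, with an arbitrary step-size rule, when the covariance matrix is adapted by the rank-$\mu$ update alone and the weights are positive.
We prove that if the learning rate exceeds $K/d^2$, where $K$ is a polynomial in the population size, then linear convergence to a nondegenerate minimizer of a smooth function has probability zero.
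Above $K/d^{3/2}$, the covariance matrix degenerates exponentially fast on every objective function.
The exponent $2$ is optimal: with linear weights and a step-size computed from the derivatives of the function, the algorithm converges linearly on convex quadratic functions for all learning rates below $10^{-4}/d^2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a measurable function $f:\bR^d\to\bR$, a population size $N\ge2$ and positive weights $w_1,\dots,w_\mu$ with sum $1$, where $\mu\le N$.
At iteration $t$, the rank-$\mu$ CMA-ES \cite{HO01,HMK03} draws independent standard Gaussian vectors $U_t^1,\dots,U_t^N$ and sorts them into $U_t^{1:N},\dots,U_t^{N:N}$ by increasing values of $f(x_t+\sigma_t\sqrt{C_t}\,U_t^i)$. It then updates its mean and its positive definite covariance matrix by
\begin{equation}\label{eq:cma}\tag{CMA}
x_{t+1}=x_t+\sigma_t\sqrt{C_t}\sum_{i=1}^\mu w_iU_t^{i:N},
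\qquad
C_{t+1}=(1-c)C_t+c\sqrt{C_t}\sum_{i=1}^\mu w_i[U_t^{i:N}][U_t^{i:N}]^T\sqrt{C_t}.
\end{equation}
The learning rate $c\in(0,1)$ sets the speed at which the shape of $f$ is learned. In practice it is taken proportional to $d^{-2}$, and much larger values are observed to make $C_t$ degenerate \cite{Han16}. In this paper we prove that this scaling cannot be improved, whatever the step-size $\sigma_t$.

Convergence proofs for \eqref{eq:cma} have to keep the condition number of $C_t$ under control. For this purpose Gissler, Auger and Hansen \cite{GAH24} bounded the rotation of the eigenvectors of an ill-conditioned matrix during one update. Linear convergence on ellipsoidal functions, under conditions on the hyperparameters, is the subject of \cite{Gis24}. Deterministic models with an infinite population are analyzed in \cite{Aki12,KA26}; they do not contain the sampling noise that causes the failure studied here. Lower bounds for comparison-based algorithms \cite{TG06} limit the rate of linear convergence but do not exclude it. We are not aware of an earlier proof that the scaling $d^{-2}$ is necessary.

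A heuristic computation explains the exponent. Take $\mu=1$, $cd\ll1$ and a random ranking. Then $C_t$ comes from a product of independent isotropic matrices, and its consecutive Lyapunov exponents differ by about $c^2$, see \cite{New86}. Two adjacent groups of $d/4$ logarithmic eigenvalues thus separate at a total speed of order $c^2d^2$. Selection can change a sum of $d$ squared Gaussian coordinates by about $\sqrt d$, and so opposes a speed of at most $c\sqrt d$. This suggests the threshold $d^{-3/2}$. Near a minimizer, however, a change much larger than $1$ requires steps so long that the mean diverges. The opposing speed is then of order $c$, which suggests $d^{-2}$.

Specifically, let $(\cF_t)$ be a filtration such that $x_0$ and $C_0$ are $\cF_0$-measurable, the vectors $U_t^i$ are independent of $\cF_t$, and these vectors and their ranking are $\cF_{t+1}$-measurable. A \emph{step-size rule} is any sequence of positive random variables $\sigma_t$ with $\sigma_t$ measurable for $\cF_t$. This includes cumulative step-size adaptation, success-based rules, and rules that know $f$. We write $\lambda_1(C)\ge\dots\ge\lambda_d(C)$ for the eigenvalues of $C$ and set $n=\lfloor d/4\rfloor$. Our main result follows from Propositions~\ref{p:universal}, \ref{p:dichotomy} and~\ref{p:interval} below.

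\begin{theorem}\label{th:main}
There is a polynomial $K_0$ such that the following holds for all $d$, $N$ and weights, every learning rate $c<1$ with $c\ge K_0(N)/d^2$, every initial state and every step-size rule.
\begin{enumerate}
\item[(i)] Suppose that $f$ has a Lipschitz Hessian near $x^*$, that $\nabla f(x^*)=0$ and that $\nabla^2f(x^*)$ is positive definite. Then, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log|x_t-x^*|\ge0 .
\]
\item[(ii)] Suppose that $f$ is a strictly convex quadratic function with minimizer $x^*$, and let $\alpha>1/2$. Almost surely, for all large $t$, we have $|x_t-x^*|\ge\exp(-t^\alpha)$, and either $|x_t-x^*|\ge e^{t/d}$ or
\begin{equation}\label{eq:degenerate}
\frac{\lambda_{n+1}(C_t)}{\lambda_{3n}(C_t)}\ge\exp\left(\frac{\min\{c^2d,1/d\}}{K_0(N)}\,t\right).
\end{equation}
\item[(iii)] If $c\ge K_0(N)/d^{3/2}$, then for every $f$, and indeed for every way of ranking the samples, \eqref{eq:degenerate} holds almost surely for all large $t$.
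\end{enumerate}
\end{theorem}

Only ranks enter \eqref{eq:cma}, so $f$ may be composed with any strictly increasing function. By (ii), a drift condition that bounds the condition number, as sought in \cite{GAH24}, can hold above the threshold only for an algorithm that diverges. Proposition~\ref{p:tight} shows that $d^{-2}$ cannot be replaced by anything of smaller order.

The theorem is asymptotic in $t$, and near the threshold the rate in \eqref{eq:degenerate} is only of order $d^{-3}$. We have not optimized $K_0$. We do not treat negative weights or the rank-one update with an evolution path, which current implementations add to \eqref{eq:cma}.

Section~\ref{sec:prelim} collects elementary estimates. Section~\ref{sec:eigenvalues} proves that the eigenvalues spread. Section~\ref{sec:distance} deduces that the mean cannot converge linearly, and ends with the tightness of the exponent.

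\section{Normalization of \eqref{eq:cma} and elementary estimates}\label{sec:prelim}

The letter $K$ denotes constants bounded by a universal polynomial in $N$. The letter $L$ denotes constants that may depend on all parameters, but not on time or on the state. Both may change from line to line. The hypothesis $K_0(N)/d^2\le c<1$ allows us to assume $d\ge K$ throughout. We write $\bE_t$ and $\bP_t$ for conditioning on $\cF_t$, and we drop the index $t$ within a single iteration. By the \emph{law of large numbers} we mean the following standard fact: a sum of $t$ adapted increments with uniformly bounded conditional second moments differs from the sum of their conditional means by $o(t)$, almost surely.

We replace $C_t$ by $(1-c)^{-t}C_t$ and $\sigma_t$ by $(1-c)^{t/2}\sigma_t$, which changes neither the samples nor the ratios of eigenvalues. Let $b=c/(1-c)$ and $\bar U_t=\sum_iw_iU_t^{i:N}$, and let $Z_t$ be the $d\times\mu$ matrix with columns $\sqrt{bw_i}\,U_t^{i:N}$. Then
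\begin{equation}\label{eq:normalized}
x_{t+1}=x_t+\sigma_t\sqrt{C_t}\,\bar U_t,\qquad C_{t+1}=\sqrt{C_t}\,(I+Z_tZ_t^T)\sqrt{C_t}\succeq C_t .
\end{equation}

In cases (i) and (ii) we also change variables so that $x^*=0$, $f(0)=0$ and $\nabla^2f(0)=I$. This rotates the $U_t^i$ by an $\cF_t$-measurable orthogonal matrix and changes distances and eigenvalues by bounded factors. In case (i) we multiply $f(x)-|x|^2/2$ by a smooth cutoff with small support. This gives a function, still called $f$, which agrees with the objective near $0$ and satisfies
\begin{equation}\label{eq:hessian}
\|\nabla^2f(x)-I\|\le\min\{1/2,L|x|\}\quad\text{for all }x\in\bR^d .
\end{equation}
The process is left unchanged. Let $\Omega$ be the event $\{\limsup t^{-1}\log|x_t|<0\}$ in case (i), and the whole probability space in case (ii). We set
\[
g_t=\sqrt{C_t}\,\nabla f(x_t),\qquad
h_t(u)=\langle g_t,u\rangle+\frac{\sigma_t}2u^TC_tu,\qquad
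\nu_t=|g_t|+\sigma_t\lambda_1(C_t).
\]
Thus $h_t$ is a quadratic model of the objective and $\nu_t$ is its scale. Progress will be measured by
\begin{equation}\label{eq:psi}
\Psi_t=\sqrt{\lambda_d(C_t)}\,|y_t|,\quad\text{where }y_t=C_t^{-1/2}x_t,
\quad\text{so that}\quad
|x_t|\sqrt{\frac{\lambda_d(C_t)}{\lambda_1(C_t)}}\le\Psi_t\le|x_t| .
\end{equation}
Almost surely $x_t\ne0$ for all $t\ge1$. For a standard Gaussian vector $U$, a vector $v$ and a matrix $M$,
\begin{equation}\label{eq:smallball}
\bP\big(|v+MU|<\varepsilon(|v|+\|M\|)\big)\le L\varepsilon .
\end{equation}
This reduces to dimension one by projecting on $v$ if $|v|\ge\|M\|$, and on a leading left singular vector of $M$ otherwise.

\begin{lemma}\label{l:elementary}
Let $t\ge1$ and $\varepsilon\in(0,1)$. Whatever the ranking, each of the following events has $\bP_t$-probability at most $L\sqrt\varepsilon$:
\begin{align*}
&\text{(a) }\ \min_{i\ne l}|h_t(U_t^i)-h_t(U_t^l)|<\varepsilon\nu_t,
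&&\text{(b) }\ \nu_{t+1}<\varepsilon\nu_t,\\
&\text{(c) }\ |x_{t+1}-x_t|<\varepsilon\sigma_t\sqrt{\lambda_1(C_t)},
&&\text{(d) }\ \Psi_{t+1}<\varepsilon\Psi_t .
\end{align*}
\end{lemma}

\begin{proof}
We have $h(U^i)-h(U^l)=\langle U^i-U^l,\,g+\sigma C(U^i+U^l)/2\rangle$. Since $U^i-U^l$ and $U^i+U^l$ are independent, two applications of \eqref{eq:smallball} with $\sqrt\varepsilon$ give (a).

For the other events, a union bound lets us fix the ranking, so that $\bar U$ is Gaussian with covariance $|w|^2I$. Then (c) follows from \eqref{eq:smallball}. So does (d), together with Markov's inequality, because $|y_{t+1}|\ge|y+\sigma\bar U|/(1+\|Z\|^2)^{1/2}$ and $\lambda_d(C_t)$ is nondecreasing.

For (b), we have $\nu_{t+1}\ge|G(\bar U)|$ with $G(u)=\sqrt C\,\nabla f(x+\sigma\sqrt Cu)$. The Jacobian of $G$ lies between $\sigma C/2$ and $3\sigma C/2$. Along a leading eigenvector of $C$, the corresponding coordinate of $G$ thus increases with slope at least $\sigma\lambda_1/2$. This gives (b) if $\sigma\lambda_1\ge\sqrt\varepsilon\,\nu$. Otherwise $|G(\bar U)|\ge(1-\sqrt\varepsilon-2\sqrt\varepsilon|\bar U|)\nu$, and Markov's inequality applies.
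\end{proof}

Let $\delta_t$ be the supremum of $\|\nabla^2f-I\|$ on the ball with center $0$ and radius $2|x_t|+2\sigma_t\sqrt{\lambda_1(C_t)}\max_i|U_t^i|$. In case (ii), $\delta_t=0$. In case (i), by Lemma~\ref{l:elementary}(c) and the Borel--Cantelli lemma, this radius decays exponentially almost surely on $\Omega$. In particular the samples eventually stay where $f$ was not modified. By Taylor's formula, $(f(x+\sigma\sqrt CU^i)-f(x))/\sigma$ differs from $h(U^i)$ by at most $\delta\nu|U^i|^2$. Lemma~\ref{l:elementary}(a) with $\varepsilon=t^{-3}$ therefore shows that, almost surely on $\Omega$,
\begin{equation}\label{eq:model}
\delta_t\to0\text{ exponentially fast, and for all large $t$ the ranking is the one given by $h_t$.}
\end{equation}
Rankings on a smooth function are also compared with those on a quadratic model in \cite{Gis26}.

\section{Bounds on the eigenvalues of \eqref{eq:cma}}\label{sec:eigenvalues}

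\subsection{Arbitrary ranking}

We replace products of leading eigenvalues by volumes of random frames, as in the computation of Lyapunov exponents \cite{New86}. Let $\Xi_k$ consist of the first $k$ columns of a standard Gaussian $d\times d$ matrix $\Xi$, independent of the algorithm. Let $P_k$ be the orthogonal projector onto the range of $\sqrt C\,\Xi_k$, and define
\[
F_k(C)=\bE_\Xi\log\det(\Xi_k^TC\,\Xi_k),\qquad
\Phi=2F_{2n}-F_n-F_{3n},\qquad
A(C)=\bE_\Xi[2P_{2n}-P_n-P_{3n}].
\]
We also set $j=\lfloor d/8\rfloor$ and $\ell=\lambda_j(C)$. Because $\Phi$ is a second difference, it is insensitive to the largest eigenvalues, and the next lemma makes this precise. Its second part has the form of the eigenvector bound of \cite{GAH24}, but holds on average and with a constant independent of $d$. The argument is close to the analysis of randomized range finders in \cite{HMT11}.

\begin{lemma}\label{l:potential}
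We have $\Phi(C)\le n\log(\lambda_{n+1}/\lambda_{3n})+L$. In an orthonormal eigenbasis of $C$, $A(C)=\diag(a_1,\dots,a_d)$ with
\[
\sum_ka_k=0\qquad\text{and}\qquad|a_k|\le\min\left\{1,\frac{10\,\ell}{\lambda_k+\ell}\right\}.
\]
\end{lemma}

\begin{proof}
Take $C$ diagonal. By the Cauchy--Binet formula, $\det(\Xi_k^TC\,\Xi_k)/(\lambda_1\cdots\lambda_k)$ lies between the square of the top $k\times k$ minor of $\Xi_k$ and $\det(\Xi_k^T\Xi_k)$. Hence $|F_k(C)-\sum_{i\le k}\log\lambda_i|\le L$, which gives the first claim.

The matrix $A$ has trace $4n-n-3n=0$. It is diagonal because the law of $\Xi$ is invariant under sign changes of its rows. The projectors $P_{2n}-P_n$ and $P_{3n}-P_{2n}$ are dominated by $I-P_n$. So $|a_k|$ is at most the mean squared distance from the $k$-th basis vector to the range of $\sqrt C\,\Xi_n$.

Let $\xi_1,\dots,\xi_d$ be the rows of $\Xi_n$. Let $v$ be the shortest vector with $\langle\xi_k,v\rangle=\lambda_k^{-1/2}$ and $\langle\xi_l,v\rangle=0$ for $l\le j$, $l\ne k$. Then $(\lambda_k|v|^2)^{-1}$ is a chi-squared variable with at least $n-j$ degrees of freedom, and $v$ is independent of the remaining rows. Using the point $\sqrt C\,\Xi_nv$ of the range, we get
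\[
|a_k|\le\bE\sum_{l>j,\,l\ne k}\lambda_l\langle\xi_l,v\rangle^2\le\frac{d\ell}{(n-j-2)\lambda_k}\le\frac{9\ell}{\lambda_k}.
\]
We conclude with $|a_k|\le1$ and $\min\{1,9\ell/\lambda_k\}\le10\ell/(\lambda_k+\ell)$.
\end{proof}

We will use two moment bounds for the Gram matrix $S$ of $N$ independent standard Gaussian vectors in dimension $k\ge2N+20$:
\begin{equation}\label{eq:wishart}
\bE\|S-kI\|_F^4\le Kk^2,\qquad\bE\|S^{-1}\|^4\le Kk^{-4}.
\end{equation}
The first holds entry by entry. The second follows from $\|S^{-1}\|\le\tr S^{-1}$, since each diagonal entry of $S^{-1}$ has the law of $1/\chi^2_{k-N+1}$. Define
\begin{equation}\label{eq:D}
D_i=\frac{bw_i}{1+nbw_i},\qquad D=\max_iD_i\ge\frac12\min\left\{\frac cN,\frac1n\right\}.
\end{equation}

\begin{lemma}\label{l:drift}
For any ranking, let $\Delta_t=\max_i\big|\bE_t\langle U_t^{i:N},A(C_t)U_t^{i:N}\rangle\big|$. Then $\Delta_t\le\sqrt{2Nd}$ and
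\[
\bE_t\Phi(C_{t+1})-\Phi(C_t)\ge\frac{n^2D^2}5-ND\,\Delta_t .
\]
Moreover, the increments of $\Phi(C_t)$ have uniformly bounded conditional second moments.
\end{lemma}

\begin{proof}
Each $\langle U^l,AU^l\rangle$ has second moment $2\tr A^2\le2d$, which gives the bound on $\Delta_t$. By \eqref{eq:normalized},
\[
F_k(C_{t+1})-F_k(C_t)=\bE_\Xi\log\det(I+Z^TP_kZ).
\]
This lies between $0$ and $b\sum_l|U^l|^2$, which proves the last claim.

Fix $\Xi$ and $k\in\{n,2n,3n\}$. Let $S$ be the Gram matrix of the $N$ vectors $P_kU^l$, and $S'$ its principal submatrix for the $\mu$ selected ones. With $D^{(k)}=\diag\big(bw_i/(1+kbw_i)\big)$ and $X=\sqrt{D^{(k)}}(S'-kI)\sqrt{D^{(k)}}$,
\[
\log\det(I+Z^TP_kZ)=\sum_i\log(1+kbw_i)+\log\det(I+X).
\]
Since $kD^{(k)}\preceq I$, we have $I+X\succeq\min\{1,1/(k\|S^{-1}\|)\}\,I$. The inequalities $0\le z-\log(1+z)\le z^2/(1+z)$ give
\[
|\log\det(I+X)-\tr X|\le D^2\|S-kI\|_F^2\max\{1,k\|S^{-1}\|\},
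\]
whose mean is at most $KD^2n$ by \eqref{eq:wishart}. Next, $|D^{(k)}_{ii}-D_i|\le2nD^2$. So replacing $\tr X$ by $\sum_iD_i(|P_kU^{i:N}|^2-k)$ costs at most $KD^2n^{3/2}$ in mean. Finally, for $z=nbw_i$,
\[
2\log(1+2z)-\log(1+z)-\log(1+3z)=\log\left(1+\frac{z^2}{(1+z)(1+3z)}\right)\ge\frac{z^2}{4(1+z)^2}=\frac{n^2D_i^2}4 .
\]
We combine the three values of $k$ and average over $\Xi$. The drift is at least
\[
\frac{n^2D^2}4-KD^2n^{3/2}+\sum_iD_i\,\bE_t\langle U^{i:N},AU^{i:N}\rangle ,
\]
and the claim follows since $d\ge K$.
\end{proof}

\begin{proposition}\label{p:universal}
If $c\ge Kd^{-3/2}$ with $K$ large enough, then for any ranking, almost surely for all large $t$,
\begin{equation}\label{eq:spread}
\log\frac{\lambda_{n+1}(C_t)}{\lambda_{3n}(C_t)}\ge\frac{nD^2}{11}\,t .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:D} and Lemma~\ref{l:drift}, the drift of $\Phi$ is at least $n^2D^2/10$. We apply the law of large numbers and Lemma~\ref{l:potential}.
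\end{proof}

\subsection{Ranking near a minimizer}

We now improve the bound on $\Delta_t$ from order $\sqrt d$ to order $1$, on average over time. The first lemma says that $\Delta_t$ is large only if the step-size is large.

\begin{lemma}\label{l:signal}
If the samples are ranked by $h_t$, then
\[
\Delta_t\le K\left(1+\frac d{\max\{r,\sqrt{\lambda_1/\ell}\}}\right),\qquad\text{where }r=\frac{|(C+\ell I)^{-1}g|}{\sigma}.
\]
\end{lemma}

\begin{proof}
Take $C$ diagonal and let $z=C^{-1}g/\sigma$. The ranking is that of $H(u)=\sum_k\lambda_k(z_k+u_k)^2$, and $r^2=\sum_k\lambda_k^2z_k^2/(\lambda_k+\ell)^2$. For a standard Gaussian vector $U$ and $\tau>0$,
\[
|\bE e^{\mathrm i\tau H(U)}|=\prod_k(1+4\tau^2\lambda_k^2)^{-1/4}\exp\left(-\frac{2\tau^2\lambda_k^2z_k^2}{1+4\tau^2\lambda_k^2}\right)
\le\frac{\min\{1,(2\tau\lambda_1)^{-1/2}\}}{1+4\tau^2\ell^2}\,e^{-\min\{\tau\ell,1\}^2r^2/2}.
\]
Here we used $\lambda_2,\dots,\lambda_5\ge\ell$. The bound on the exponent is immediate for $\tau\ell\le1$, and extends to larger $\tau$ by monotonicity. By Fourier inversion, $H(U)$ has a continuous density $p$ with
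\[
\|p\|_\infty\le\frac K{\ell\max\{r,\sqrt{\lambda_1/\ell}\}} .
\]

Let $F$ be the distribution function of $H(U)$. Relative to the Gaussian measure, $U^{i:N}$ has density $\phi\circ H$, where $\phi=N\binom{N-1}{i-1}F^{i-1}(1-F)^{N-i}$. We have $|\phi'|\le N^2\|p\|_\infty$. Since $\sum_ka_k=0$, Gaussian integration by parts gives
\[
\bE_t\langle U^{i:N},AU^{i:N}\rangle=\bE\Big[\phi(H(U))\sum_ka_k(U_k^2-1)\Big]
=2\,\bE\Big[\phi'(H(U))\sum_ka_k\lambda_kU_k(z_k+U_k)\Big].
\]
By Lemma~\ref{l:potential}, the last sum has mean absolute value at most $10\ell(r+d)$.
\end{proof}

The second lemma says that large step-sizes cannot be frequent unless the mean diverges. The distance $|x_t|$ does not reveal this, since it may be dominated by directions of tiny variance. We use a proximal point instead. Let $\ell_t=\lambda_j(C_t)$, and let $q_t$ minimize $q\mapsto f(x_t-\sqrt{C_t}\,q)+\ell_t|q|^2/2$. Then
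\begin{equation}\label{eq:prox}
\ell q=\sqrt C\,\nabla f(x-\sqrt Cq),\qquad|x-\sqrt Cq|\le2|x|,\qquad\ell|q|\le\sqrt{2\ell}\,|x| .
\end{equation}
The two inequalities come from comparing with $q=0$ and using \eqref{eq:hessian}. For $t\ge1$ we set $\zeta_t=\min\{1,\sigma_t\sqrt d/|q_t|\}$.

We also note that $\log(\tr C_{t+1}/\tr C_t)\le b\sum_l\langle U_t^l,C_tU_t^l\rangle/\tr C_t$. Hence, almost surely,
\begin{equation}\label{eq:trace}
\log\lambda_1(C_t)\le Nbt+o(t).
\end{equation}

\begin{lemma}\label{l:steps}
Suppose that $b\le1/d$. Almost surely on $\Omega$,
\[
\sum_{1\le s<t}\zeta_s^2\le\frac{Kt}d+K\log^+|x_t|+o(t).
\]
\end{lemma}

\begin{proof}
We bound the increments of $\log(\ell_t|q_t|)$ from below.

For fixed $x$ and $C$, the quantity $\ell|q|$ is nondecreasing in $\ell$. Indeed, if $q'$ corresponds to $\ell'\ge\ell$, convexity of $f$ gives
\[
0\ge\langle\ell q-\ell'q',q-q'\rangle\ge(\ell|q|-\ell'|q'|)(|q|-|q'|),
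\]
and $\ell|q|>\ell'|q'|$ would make both factors positive. Since $\ell_{t+1}\ge\ell_t$, we may keep $\ell=\ell_t$ during iteration $t$.

Let $q'$ be the minimizer for $(x_{t+1},C_{t+1},\ell)$. Put $x'=x_{t+1}-\sqrt{C_{t+1}}\,q'$ and $\rho=\sqrt C\,\nabla f(x')/\ell$. As $C_{t+1}\succeq C$, we have $|q'|\ge|\rho|$. Let $V$ be the matrix with columns $U^{1:N},\dots,U^{\mu:N}$. By \eqref{eq:normalized} and \eqref{eq:prox},
\[
x'-(x-\sqrt Cq)=\sqrt C\,(Va-\rho+q),\qquad\text{where }a=\sigma w-b\diag(w)V^T\rho .
\]
Taking the difference of the gradients at these two points gives $\ell(\rho-q)=M(Va-\rho+q)$, for a symmetric matrix $M$ between $(1-\delta)C$ and $(1+\delta)C$. With $\bar R=M(M+\ell I)^{-1}$, we obtain
\begin{equation}\label{eq:rho}
\rho=q+\bar RVa,\qquad\big(I+b\diag(w)V^T\bar RV\big)a=\sigma w-b\diag(w)V^Tq .
\end{equation}
The map $z\mapsto z/(z+\ell)$ is operator monotone, so $\|\bar R-R\|\le\delta$, where $R=C(C+\ell I)^{-1}$.

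Let $e=q/|q|$ and $m^2=\sum_{l\le N}\langle e,RU^l\rangle^2$. Let $\omega$ be the smallest eigenvalue of the Gram matrix of the $N$ vectors $(I-ee^T)RU^l$. The matrix $(I-ee^T)R$ has at least $j-1$ singular values that are at least $1/2$. Hence \eqref{eq:wishart} gives $\bE_t(d/\omega)^4\le K$.

Let $p_1$ be the coordinate of $\bar RVa/|q|$ along $e$, and $p_2$ the norm of its component orthogonal to $e$. Almost surely $\|V\|$ and $1/\omega$ grow at most polynomially in $t$. So \eqref{eq:model} gives, for large $t$,
\[
|p_1|\le(m+1)\frac{|a|}{|q|},\qquad p_2\ge\frac{\sqrt\omega\,|a|}{2|q|}.
\]
If $a\ne0$, the Cauchy--Schwarz inequality gives $((1+p_1)^2+p_2^2/2)(1+2p_1^2/p_2^2)\ge1$. Hence $(1+p_1)^2+p_2^2\ge(1+p_2^2/2)/(1+2p_1^2/p_2^2)$, and
\begin{equation}\label{eq:increment}
2\log\frac{|\rho|}{|q|}\ge\log\left(1+\frac{\omega|a|^2}{8|q|^2}\right)-\frac{8(m+1)^2}\omega .
\end{equation}
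This is also true if $a=0$. The last fraction has conditional mean at most $K/d$ and a bounded conditional second moment.

By Markov's inequality, the event
\[
\mathcal G_t=\Big\{\textstyle\sum_l|U^l|^2\le Kd,\quad\sum_l\langle e,U^l\rangle^2\le K,\quad\omega\ge d/K\Big\}
\]
has conditional probability at least $1/2$ for a suitable $K$. On $\mathcal G_t$, the second equation in \eqref{eq:rho}, together with $b\le1/d$ and $|w|\ge N^{-1/2}$, gives $|a|\ge\sigma/K-K|q|/d$. The logarithm on the right of \eqref{eq:increment} is therefore at least $\mathbf 1_{\mathcal G_t}\zeta_t^2/K-K/d$. By the law of large numbers,
\[
\log(\ell_t|q_t|)\ge\frac1K\sum_{1\le s<t}\zeta_s^2-\frac{Kt}d-o(t).
\]
By \eqref{eq:prox} and \eqref{eq:trace}, the left side is at most $\log^+|x_t|+Nt/d+o(t)$.
\end{proof}

\begin{proposition}\label{p:dichotomy}
Let $c\ge K/d^2$ with $K$ large enough. Almost surely on $\Omega$, for all large $t$, either \eqref{eq:spread} holds, or both $|x_t|>e^{Nt/d}$ and $\Psi_t\ge1$.
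\end{proposition}

\begin{proof}
If $b>1/d$, Proposition~\ref{p:universal} applies because $d\ge K$. Assume that $b\le1/d$, and let $\Delta_t$ refer to the ranking by $h_t$. We first show that, for large $t$,
\begin{equation}\label{eq:signal}
\Delta_t\le K(1+\sqrt d\,\zeta_t).
\end{equation}
If $\zeta_t=1$, this is contained in Lemma~\ref{l:drift}. If $\lambda_1\ge d^2\ell$, it follows from Lemma~\ref{l:signal}. In the remaining case, \eqref{eq:prox} gives $g=(M+\ell I)q$ with $\|M-C\|\le\delta\lambda_1\le\delta d^2\ell$. So $|(C+\ell I)^{-1}g|\ge|q|/2$ for large $t$, and Lemma~\ref{l:signal} applies with $d/r\le2\sqrt d\,\zeta_t$.

We apply Lemma~\ref{l:drift} and the law of large numbers to the increments of $\Phi$ computed with the ranking by $h_t$. By \eqref{eq:model}, all but finitely many of them are the true increments. With \eqref{eq:signal} and the Cauchy--Schwarz inequality,
\[
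\Phi(C_t)\ge\frac{n^2D^2}5\,t-KD\Big(t+\Big(dt\sum_{1\le s<t}\zeta_s^2\Big)^{1/2}\Big)-o(t).
\]
If $|x_t|\le e^{Nt/d}$,\ Lemma~\ref{l:steps} bounds the bracket by $Kt$. By \eqref{eq:D} and the assumption on $c$, we get $\Phi(C_t)\ge n^2D^2t/10-o(t)$, and \eqref{eq:spread} follows from Lemma~\ref{l:potential}. If $|x_t|>e^{Nt/d}$, then $\Psi_t\ge1$ by \eqref{eq:psi}, \eqref{eq:trace} and $\lambda_d(C_t)\ge\lambda_d(C_0)$.
\end{proof}

\section{Estimating the distance to the minimizer}\label{sec:distance}

A degenerate covariance matrix does not by itself stop the mean. When the step-size is tiny, selection acts on directions of small variance and can enlarge them. When it is huge, the mean moves in these directions. We show that the first mechanism reaches only one direction at a time, and that the second one yields no systematic progress.

\subsection{Subspaces ignored by the ranking}

For a proper subspace $E$ of $\bR^d$, let $Q_s$ be the orthogonal projector onto $C_s^{-1/2}E$. We call \emph{blind ranking} the ranking of the $U_s^i$ by the values $h_s((I-Q_s)U_s^i)$. We say that $E$ is \emph{ignored} at iteration $s$ if the true ranking equals the blind one.

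\begin{lemma}\label{l:blind}
Let $\alpha\in(1/2,1)$ and $r\ge1$. Let $E$ be a proper subspace of dimension at least $5\mu+4$ and $v\in E$ a unit vector, both $\cF_r$-measurable. Outside an event of probability at most $L\exp(-r^{2\alpha-1}/L)$,
\[
\frac{|y_s|}{|C_s^{-1/2}v|}\ge e^{-2r^\alpha}\,\Psi_r
\]
for every $s\in[r,2r]$ such that $E$ is ignored at the iterations $r,\dots,s-1$.
\end{lemma}

\begin{proof}
We first compute the effect of one iteration $s$ performed with the blind ranking. Use the index $1$ for components in the range of $I-Q$, and the index $2$ for those in the range of $Q$. Write $\sigma\bar U=Z\varphi_0$, where $\varphi_0$ has entries $\sigma\sqrt{w_i/b}$, and set
\[
\Gamma=(I+Z_1^TZ_1)^{-1},\qquad\varphi=\Gamma(\varphi_0-Z_1^Ty_1),\qquad M=(I+Z_2\Gamma Z_2^T)^{-1/2}.
\]
The Schur complement of the first block of $I+ZZ^T$ is $M^{-2}$. For $u\in E$ and $\xi=C^{-1/2}u$, block inversion gives
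\[
u^TC_{s+1}^{-1}u=|M\xi|^2,\qquad u^TC_{s+1}^{-1}x_{s+1}=\langle M\xi,M(y_2+Z_2\varphi)\rangle .
\]
Now $|Q_{s+1}y_{s+1}|$ is the maximum of $u^TC_{s+1}^{-1}x_{s+1}/|C_{s+1}^{-1/2}u|$ over nonzero $u\in E$. Hence
\begin{equation}\label{eq:block}
|Q_{s+1}y_{s+1}|=|M(y_2+Z_2\varphi)|,\qquad|C_{s+1}^{-1/2}v|=|MC_s^{-1/2}v| .
\end{equation}
Given $\cF_s$ and $Z_1$, the columns of $Z_2$ are independent isotropic Gaussian vectors in the range of $Q$.

\emph{The first iteration.} Take $s=r$ and $\varepsilon=\exp(-r^\alpha/4)$. Except with probability $L\varepsilon$, we have
\[
1+\|Z\|^2\le1/\varepsilon,\qquad|\varphi_0-Z_1^Ty_1|\ge\varepsilon|y_1|,\qquad|y_2+Z_2\varphi|\ge\varepsilon(|y_2|+|\varphi|).
\]
The second inequality is \eqref{eq:smallball} for the first coordinate, with a union bound over the $N$ samples. The third is \eqref{eq:smallball} given $Z_1$. Together they imply $|Q_{r+1}y_{r+1}|\ge\varepsilon^4|y_r|$. Since $|C_{r+1}^{-1/2}v|\le\lambda_d(C_r)^{-1/2}$, the ratio $|Q_sy_s|/|C_s^{-1/2}v|$ is at least $e^{-r^\alpha}\Psi_r$ at time $s=r+1$.

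\emph{The later iterations.} Let $\theta=y_2/|y_2|$, $a=Z_2\varphi/|y_2|$ and $\theta'=C_s^{-1/2}v/|C_s^{-1/2}v|$. By \eqref{eq:block}, the logarithm of this ratio changes by $\log|M(\theta+a)|-\log|M\theta'|$. With $Y=|Ma|^2$, the change is at least
\[
\chi_s=\log|M(\theta+a)|-\log|M\theta'|-\frac12\left(\log(1+Y)-\frac Y{1+Y}\right).
\]
We define $\chi_s$ with the blind ranking whether or not it is the true one, and we put $\chi_s=0$ if $y_2=0$. It suffices to prove
\begin{equation}\label{eq:chi}
\bE_se^{|\chi_s|/2}\le L,\qquad\bE_s\chi_s\ge0 .
\end{equation}
Indeed, \eqref{eq:chi} gives $\bE_se^{-\tau\chi_s}\le e^{L\tau^2}$ for small $\tau>0$. By the maximal inequality with $\tau=r^{\alpha-1}/L$, the partial sums of $\chi_{r+1},\dots,\chi_{2r}$ then stay above $-r^\alpha$, except with the stated probability.

Define $X$ by requiring that $(1+X)^{-1}$ be the squared distance from $\theta$ to the range of $Z_2$, and define $X'$ likewise for $\theta'$. This range is uniformly distributed and independent of $Z_2^TZ_2$, while $Y$ depends on $Z_2$ only through $Z_2^TZ_2$. So $X$ is independent of $Y$. Both $X$ and $X'$ are ratios of independent chi-squared variables with $\mu$ and $p=\dim E-\mu\ge4\mu+4$ degrees of freedom. Thus
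\begin{equation}\label{eq:X}
\bE[X(1+X)]=\frac\mu{p-2}+\frac{\mu(\mu+2)}{(p-2)(p-4)}\le\frac38 .
\end{equation}
The matrix $M\preceq I$ preserves the range of $Z_2$, which contains $a$, and is the identity on its orthogonal complement. Therefore
\[
(1+X')^{-1/2}\le|M\theta'|\le1,\qquad\max\{(1+X)^{-1/2},\sqrt Y-1\}\le|M(\theta+a)|\le1+\sqrt Y .
\]
It follows that $|\chi_s|\le L+\frac12\log(1+X)+\frac12\log(1+X')$, which gives the first part of \eqref{eq:chi}.

For the second part, rotation invariance lets us replace $\theta'$ by $\theta$ in $\bE_s\chi_s$. Changing $Z_2$ into $-Z_2$ lets us average over $\pm a$. Let $z=Y/|M\theta|^2$, so that $Y\le z\le(1+X)Y$. Let $\kappa$ be the squared cosine of the angle between $M\theta$ and $Ma$, so that $\kappa\le X/(1+X)$. By concavity, $\log(1-\kappa u)\ge u\log(1-\kappa)\ge-uX$ for $u\in[0,1]$. Hence
\[
\log\frac{|M(\theta+a)|^2|M(\theta-a)|^2}{|M\theta|^4}
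=\log\big((1+z)^2-4z\kappa\big)
\ge2\log(1+z)-\frac{4zX}{(1+z)^2}
\ge2\log(1+Y)-\frac{4Y}{1+Y}X(1+X).
\]
We divide by $4$ and take expectations. By independence and \eqref{eq:X}, we obtain $\bE_s\chi_s\ge0$.
\end{proof}

\subsection{Exponentially large spectral gap}

\begin{proposition}\label{p:interval}
Let $\gamma>0$, $\alpha\in(1/2,1)$ and $d\ge20\mu+16$. There is $\eta\in(0,1)$ such that, almost surely on $\Omega$, the following holds for all large $t$. If $\lambda_k(C_t)\ge e^{\gamma t}\lambda_{k+1}(C_t)$ for some $k<3n$, then
\[
\Psi_s\ge e^{-7t^\alpha}\Psi_t\quad\text{for all }s\in[t,(1+\eta)t].
\]
\end{proposition}

\begin{proof}
Take the smallest such $k$. Put $a=\lambda_{k+1}(C_t)$ and $\Lambda=e^{\gamma t/10}$, so that $\lambda_k(C_t)\ge\Lambda^{10}a$. Let $T$ be spanned by the eigenvectors of $C_t$ with index larger than $k$, and let $\Pi_E$ denote the orthogonal projector onto a subspace $E$. Let $e\in T$ be the unit vector along $\Pi_T\nabla f(x_t)$, or any unit vector of $T$ if this projection vanishes. Set $T'=T\cap e^\perp$, so that $\dim T'\ge d/4\ge5\mu+4$. We complete $e$ to an orthonormal basis of $T$. All these choices are made $\cF_t$-measurably.

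By the Borel--Cantelli lemma, for large $t$ the conclusion of Lemma~\ref{l:blind} holds for $E=T$ and $E=T'$, for all basis vectors in $E$ and all $r\in[t,2t]$. For large $t$ and $s\in[t,2t]$, we also have $|U_s^i|\le t$, and none of the events of Lemma~\ref{l:elementary} occurs at time $s$ with $\varepsilon=s^{-3}$.

The variables $\log(1+\|Z_s\|^2)$ and $\log^+(\nu_s/\nu_{s+1})$ have a uniformly bounded conditional exponential moment, the latter by Lemma~\ref{l:elementary}(b). If $\eta$ is small, Chernoff's bound and the Borel--Cantelli lemma therefore give, for large $t$,
\begin{equation}\label{eq:slow}
C_t\preceq C_s\preceq\Lambda^2C_t\quad\text{and}\quad\nu_r\le\Lambda\nu_s\qquad\text{for }t\le r\le s\le(1+\eta)t .
\end{equation}
From now on $s$ lies in this interval. Since $\sigma_r\sqrt{\lambda_1(C_r)}\le\nu_r/\sqrt{\lambda_1(C_r)}\le\nu_r/(\Lambda^5\sqrt a)$, we get
\begin{equation}\label{eq:move}
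\sqrt a\,|x_s-x_t|\le t^2\Lambda^{-4}\nu_s .
\end{equation}

\emph{Ignored subspaces.} Let $E\subset T$, $|u|\le t$ and $u'=(I-Q_s)u$. Then
\[
h_s(u)-h_s(u')=\big\langle\nabla f(x_s)+\sigma_s\sqrt{C_s}\,(u+u')/2,\ \sqrt{C_s}\,Q_su\big\rangle .
\]
The vector $\sqrt{C_s}\,Q_su$ belongs to $E$, and $\|\Pi_T\sqrt{C_s}\|\le\Lambda\sqrt a$ by \eqref{eq:slow}. With \eqref{eq:move} and $\sigma_sa\le\Lambda^{-10}\nu_s$, this yields
\[
|h_s(u)-h_s(u')|\le t\Lambda\sqrt a\,|\Pi_E\nabla f(x_t)|+3t^3\Lambda^{-3}\nu_s .
\]
The values $h_s(U_s^i)$ are at least $s^{-3}\nu_s$ apart, and they determine the ranking by \eqref{eq:model}. So $E$ is ignored at iteration $s$ whenever $\sqrt a\,|\Pi_E\nabla f(x_t)|\le\Lambda^{-2}\nu_s$. In particular, $T'$ is ignored on the whole interval. Moreover, by \eqref{eq:slow}, $T$ is ignored from time
\[
\tau=\inf\{s\ge t:\ \nu_s\ge\Lambda^3\sqrt a\,|\nabla f(x_t)|\}
\]
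to the end of the interval.

\emph{Reduction to a basis vector.} We have $1/\lambda_d(C_s)\le\tr C_s^{-1}$. By \eqref{eq:slow}, the subspace $T^\perp$ contributes at most $d/(\Lambda^{10}a)$ to this trace, whereas $1/\lambda_d(C_s)\ge1/(\Lambda^2a)$. Hence some basis vector $v$ of $T$, depending on $s$, satisfies
\begin{equation}\label{eq:basis}
\lambda_d(C_s)\,|C_s^{-1/2}v|^2\ge\frac1{2d},\qquad\text{and so}\qquad\Psi_s\ge\frac{|y_s|}{\sqrt{2d}\,|C_s^{-1/2}v|}.
\end{equation}

\emph{Before time $\tau$.} Let $s<\tau$. If $v\in T'$, Lemma~\ref{l:blind} with $E=T'$ and $r=t$ gives
\begin{equation}\label{eq:before}
\Psi_s\ge(2d)^{-1/2}e^{-2t^\alpha}\Psi_t .
\end{equation}
Suppose that $v=e$. By \eqref{eq:move} and the definition of $\tau$,
\[
|x_s-x_t|\le t^2\Lambda^{-1}|\nabla f(x_t)|,\qquad
|(I-\Pi_T)\nabla f(x_t)|\le\frac{|g_t|}{\Lambda^5\sqrt a}\le\Lambda^{-2}|\nabla f(x_t)| .
\]
Also $|\nabla f(x_t)-x_t|\le\delta_t|x_t|$. Thus $x_s=|x_t|(e+o(1))$, uniformly in $s$. The matrix $\sqrt{\lambda_d(C_s)}\,C_s^{-1/2}$ has norm $1$, so the first inequality in \eqref{eq:basis} gives $\Psi_s\ge((2d)^{-1/2}-o(1))|x_t|$. As $|x_t|\ge\Psi_t$, the bound \eqref{eq:before} holds again.

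\emph{From time $\tau$ on.} Let $s\ge\tau$. Lemma~\ref{l:blind} with $E=T$ and $r=\tau$, together with \eqref{eq:basis}, gives $\Psi_s\ge(2d)^{-1/2}e^{-4t^\alpha}\Psi_\tau$. If $\tau>t$, we combine this with $\Psi_\tau\ge(2t)^{-3}\Psi_{\tau-1}$ and with \eqref{eq:before} at time $\tau-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:D}, $nD^2\ge\min\{c^2d,1/d\}/K$. So Proposition~\ref{p:universal} proves (iii), and Proposition~\ref{p:dichotomy} proves the alternative in (ii). The bounded factors caused by the change of variables are absorbed by enlarging $K_0$ and by using $N\ge2$.

Fix $\alpha\in(1/2,1)$ and work almost surely on $\Omega$, with $t$ large. If $\Psi_t<1$, then \eqref{eq:spread} holds by Proposition~\ref{p:dichotomy}. In that case the hypothesis of Proposition~\ref{p:interval} is met with $\gamma=nD^2/(11d)$.

Let $\psi_t=\min\{0,\log\Psi_t\}$. We claim that $\psi_s\ge\psi_t-15t^\alpha$ for $s\in[t,(1+\eta)t]$. If $\Psi_t<1$, this follows from Proposition~\ref{p:interval}. Otherwise let $r$ be the first time in $(t,s]$ with $\Psi_r<1$; if there is none, the claim is trivial. We have $\Psi_r\ge(2t)^{-3}$ by Lemma~\ref{l:elementary}(d), and we apply Proposition~\ref{p:interval} at time $r$.

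Summing the claim along a geometric sequence of times gives $\psi_t\ge-O(t^\alpha)$. Since $|x_t|\ge\Psi_t$ and $\alpha>1/2$ is arbitrary, $|x_t|\ge\exp(-t^\alpha)$ for all large $t$, almost surely on $\Omega$. This completes (ii). In case (i), it contradicts the definition of $\Omega$ unless $\bP(\Omega)=0$.
\end{proof}

\subsection{Tightness}

We finally show that Theorem~\ref{th:main}(i) fails for learning rates smaller than a constant times $d^{-2}$. We use a step-size proportional to the norm of the gradient divided by the trace of the Hessian, as in the quality gain analysis of \cite{AAH20}. It is admissible in Theorem~\ref{th:main}, although it is not derivative-free.

\begin{proposition}\label{p:tight}
Let $d\ge2$, $N\ge2$, $\mu=N-1$ and $w_i=2(N-i)/(N(N-1))$. Let $f$ be a strictly convex quadratic function with Hessian $H$ and minimizer $x^*\ne x_0$, and take
\[
\sigma_t=\frac{|\sqrt{C_t}\,\nabla f(x_t)|}{50\,\tr(HC_t)} .
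\]
If $0<c\le10^{-4}/d^2$, then $\limsup t^{-1}\log|x_t-x^*|<0$ almost surely.
\end{proposition}

\begin{proof}
We use the normalization of Section~\ref{sec:prelim}. Then $g=\sqrt Cx$, $\sigma=\varepsilon|g|/\tr C$ with $\varepsilon=1/50$, and $b\le1/(9000d^2)$. A hat denotes normalization to unit length.

The sample of rank $i$ wins $N-i$ pairwise comparisons. Hence $\bar U$ and $W=ZZ^T/b$ are the averages, over all pairs of samples, of $U$ and $UU^T$, where $U$ is the better sample of the pair. Write the pair as $(\eta\pm\xi)/\sqrt2$ with independent standard Gaussian vectors $\eta$ and $\xi$. Then $U=(\eta-\operatorname{sign}\langle\xi,a\rangle\,\xi)/\sqrt2$, where $a=g+\sigma C\eta/\sqrt2$. We integrate over $\xi$, and then by parts in $\eta$, to obtain
\[
\bE_t\bar U=-\frac{\bE_t\hat a}{\sqrt\pi},\qquad
\bE_tW=I-\frac\sigma{2\sqrt\pi}(JC+CJ),\qquad\text{where }J=\bE_t\frac{I-\hat a\hat a^T}{|a|}.
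\]
The law of $U$ is at most twice the Gaussian measure. By convexity, $\bE_t\bar U\bar U^T\preceq\bE_tW\preceq2I$ and $\bE_tW^2\preceq2(d+2)I$.

Set $\Theta=\tr C\,\tr C^{-1}$, $B=\tr C^2/(\tr C)^2\in[1/d,1]$ and $G=\langle\hat g,C\hat g\rangle/\tr C$. We have $a/|g|=\hat g+z$ with $\bE_t|z|^2=\varepsilon^2B/2$, so $\bE_t|\hat a-\hat g|\le\varepsilon\sqrt{2B}$. With probability at least $1/2$ we have $|z|\le1/5$, and then $|C\hat a|^2\le(4G+B/8)(\tr C)^2$. Since $|C\hat a|^2\le\tr C^2$ always holds,
\[
\frac{|g|\tr(JC^2)}{(\tr C)^2}\ge\frac B3-2G .
\]
Moreover, $\bP_t(|a|<u|g|)\le\min\{Lu,(u\Theta/\varepsilon)^2\}$, by \eqref{eq:smallball} and by bounding the joint density of two coordinates of $a$. Integration over $u$ gives $|g|\tr J\le L\log\Theta$.

Let $\partial$ denote the increment during one iteration. We use $\log(1+u)\le u$, $(I+bW)^{-1}\preceq I-bW+b^2W^2$ and $|g_{t+1}|^2\le(1+b\tr W)|g+\sigma C\bar U|^2$. These bound the four increments below by variables with bounded conditional second moments, and taking the means of these variables gives
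\begin{align*}
\bE_t\,\partial\log\tr C&\le b-\frac{b\varepsilon}{\sqrt\pi}\Big(\frac B3-2G\Big),\\
\bE_t\,\partial\log\tr C^{-1}&\le-b+L\frac{\log\Theta}\Theta+2(d+2)b^2,\\
\bE_t\,\partial\log\frac{|g|^2}{\tr C}&\le-\frac{2\varepsilon}{\sqrt\pi}G+4\varepsilon^2B+2bd,\\
\bE_t\,\partial\log|x|^2&\le\frac{\varepsilon|g|^2}{|x|^2\tr C}\Big(2\varepsilon-\frac2{\sqrt\pi}\big(1-\varepsilon\sqrt2\big)\Big)\le-\frac\varepsilon\Theta .
\end{align*}
For $\theta>0$, let $\mathcal V=\log\Theta+b\log(|g|^2/\tr C)+\theta\log|x|^2$. The terms in $G$ cancel, and the drift of $\mathcal V$ is at most
\[
-\frac{b\varepsilon}{10d}+6db^2+\frac{L\log\Theta-\theta\varepsilon}\Theta .
\]
The second term is at most $b\varepsilon/(30d)$. So is the third, for all $\Theta\ge1$, if $\theta$ is large enough. The law of large numbers gives $\limsup\mathcal V_t/t\le-b\varepsilon/(30d)$. Finally $|g|^2/\tr C\ge|x|^2/\Theta$ and $b\le1$, so $\mathcal V\ge(\theta+b)\log|x|^2$.
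\end{proof}

\end{document}
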